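# A deep-layered machine with two-input gates learns small circuits from optimally few examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks are thought to generalize because random parameters favor simple functions. We prove this for layered Boolean machines with $k$ inputs, width $k$, depth $n$ and random two-input gates. Let a nonconstant function have circuit complexity $s-1$. Its probability is $k^{-(1+o(1))s}$ when $s\le n=k^{o(1)}$. At every depth, its share of the nonconstant outputs is at most $e^{-\Omega(s)}$, and the share is at least $k^{-O(s)}$ provided $s\le\min(n,k^{1/3})$. A random machine that fits the data therefore learns every such small circuit from a number of examples that is optimal up to a constant factor, however deep the machine is. Larger fan-in destroys this property. Up to depths exponential in $k$, it needs $\Omega(\min(n,k))$ uniform examples to beat guessing on any balanced target.

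---

Why does a network with far more parameters than data generalize? One answer is that most parameter settings compute simple functions, so that a network chosen blindly among those that fit the data applies Occam's razor [1, 2]. To make this a theorem, we need a measure of simplicity that bounds the probability of a function from both sides. We also need the bias to survive as layers are added.

Fink [3] solved the machine in which each node applies a random Boolean function to the whole layer below. Its output eventually collapses onto true and false, as in Ref. [4], and he suggested that the remaining *bulk* of nonconstant outputs may help explain generalization. But in that machine probability depends only on Hamming weight. A single input variable is no more likely than a balanced function with a random truth table.

Other models supply parts of the picture. For random and/or formulas, probability is tied to formula size [5, 6], and Kozik [7] found the exact exponent for a fixed function. Formulas, however, cannot reuse intermediate results. For random neural networks that fit the data, Buzaglo et al. [8] and Madhow and Wang [9] proved generalization by embedding a small teacher in a large student. Their bounds grow at least linearly with the number of student neurons. Simulations have long shown that networks of two-input gates generalize [10, 11], and that Boolean networks learn best near fan-in two [12], the boundary between order and chaos [13].

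We keep the layered architecture and restrict the fan-in. Layer 0 holds the inputs $x_1,\dots,x_k$, and layers $1,\dots,n$ hold $k$ nodes each. Each node independently draws $K$ parents from the layer below, uniformly with replacement, and a uniformly random Boolean function of them. The output $F_n$ is the function computed by the first node of layer $n$. We write $P_n(F)=P(F_n=F)$, and $b_n$ for the probability that $F_n$ is nonconstant.

The *circuit complexity* $C=C(F)$ is the least number of two-input gates, of any of the sixteen types, needed to compute $F$ or its negation. We put $s=C+1$ throughout.

For $K=2$, we show that circuit complexity governs the output distribution. At moderate depth, $s$ is the exponent of the probability (Theorem 1). The output collapses by a depth of order $\sqrt k$, but the bulk retains the bias at all greater depths (Theorem 2). As a result, a random fitting machine learns any nonconstant target with $s\le\min(n,k^{1/3})$ from $O(s\ln k)$ examples at fixed accuracy and confidence. No learning rule improves on this order for that class (Theorem 3).

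No other fan-in has this property. Fan-in one computes only constants, inputs and negated inputs. At fan-in three or more and depth $n=k$, even the target $x_1$ needs order $k$ uniform examples instead of $\ln k$ (Theorem 4).

We take $k$ larger than an absolute constant and put $T=\lceil\sqrt k\rceil$. The letters $A$ and $a$ denote positive absolute constants that may change from line to line; a subscript $B$ marks dependence on a constant $B$. We write $\pm F$ for $F$ or its negation, which are equally likely. Until the comparison with larger fan-in, $K=2$.

## Live nodes

Choose a starting layer, call some of its nodes *live*, and freeze the rest at constant values. By default we start from the inputs, all live.

For a node one layer up, substitute the values of its frozen parents. Treat each slot holding a live parent as a separate variable, even if both slots hold the same parent. What remains of the gate is a uniformly random function of these variables. The node is *frozen* if this function is constant, a *wire* if it depends on one slot, and a *junction* if it depends on both. Wires and junctions are live, and the parents on which they depend are their *sources*.

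Following sources down from a live node gives its *reduced circuit*, which computes the same function. Wires only copy or negate, so the complexity of this function is at most the number of junctions in the reduced circuit.

Of the sixteen gates, two are constant, four depend on one slot and ten depend on both. If a fraction $u$ of the layer below is live, then

$$
\begin{aligned}
P(\text{wire with a given live source})&=(1-\tfrac34u)/k,\\
P(\text{junction with given ordered live sources and gate})&=1/(16k^2).
\end{aligned}\tag{1}
$$

So the number $U_t=ku_t$ of live nodes in layer $t$ is a Markov chain,

$$U_{t+1}\sim \mathrm{Bin}(k,\phi(u_t)),\qquad \phi(u)=u-u^2/8 .$$

This is a finite-width form of Flyvbjerg's recursion for the frozen core [14].

We will often use one estimate. If $z_t\in[0,1]$ and $z_{t+1}\le\phi(z_t)+\epsilon$ with $0\le\epsilon\le1$, then

$$z_t\le 8/(t+8)+\sqrt{8\epsilon}.\tag{2}$$

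This follows by induction. The function $\phi$ increases on $[0,4]$, and for $p=8/(t+8)$ and $q=\sqrt{8\epsilon}$ we have $\phi(p+q)+\epsilon\le p-p^2/8+q\le 8/(t+9)+q$.

We will also read the machine from the top down. Conditioned on the live sets of all layers, the types and sources of the live nodes are independent. A live node of layer $t$ is a junction with probability $\frac58u^2/\phi(u)\le u$, where $u=u_{t-1}$. Its sources are uniform among the live nodes below. A reduced circuit thus branches and coalesces, much like an ancestral selection graph [15].

## Exact exponent

Consider first depth one, where $P_1(x_1)=1/(8k)+1/(8k^2)$ and $P_1(x_1\wedge x_2)=1/(8k^2)$. The extra gate costs a factor of $k$. Equation (1) suggests that this persists. A node can sit in any of $k$ positions, which cancels the cost of a wire and leaves $1/k$ for a junction. Fixing the position of the output costs one more factor of $k$.

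**Theorem 1.** *If $F$ is nonconstant and $s\le n\le k^{1/3}$, then*

$$k^{-s}(2n)^{-As}\le P_n(F)\le k^{-s}(2n)^{As}.$$

*In particular, $P_n(F)=k^{-(1+o(1))s}$ when $s\le n=k^{o(1)}$.*

*Lower bound.* We plant a circuit in the machine, combining the embedding idea of Ref. [8] with the spine method for branching processes [16]. Assume only that $s\le k^{1/3}$, and fix a top layer $N\ge s$.

Take a minimal circuit for $\pm F$. It reads at most $s$ inputs, and each gate depends on both slots. Order the gates topologically and put gate $j$ in layer $j$. Carry each signal upward on a single chain of wires until its last use, and carry the result to layer $N$. Layer $t$ then has $s_t\le2s$ planted nodes, with $s_t=1$ for $t\ge C$.

A *placement* gives these nodes distinct positions in each of the layers $1,\dots,N$. It is *realized* if the planted nodes have the prescribed types and sources, and each junction has the correct gate given the negations on its incoming wires. The top node then computes $\pm F$.

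Let $Z$ count the realized placements. Two of them with the same top node coincide, as we see by following sources down. So $Z$ is at most the number of nodes in layer $N$ that compute $\pm F$.

Let $\hat P$ be the law in which the planted nodes are forced to play their roles and the others are drawn as usual. Under $\hat P$,

$$U_t=s_t+\mathrm{Bin}(k-s_t,\phi(u_{t-1})).$$

Multiply the probabilities (1) layer by layer, and sum over placements. For any event $\mathcal G$ determined by the live counts, this gives

$$E[Z;\mathcal G]=(16k)^{-C}\prod_{t=1}^N\frac{(k)_{s_t}}{k^{s_t}}\;\hat E\Big[\prod_{t=1}^N(1-\tfrac34u_{t-1})^{w_t};\mathcal G\Big],\tag{3}$$

where $(k)_j$ is the falling factorial and $w_t\le s_t$ counts the planted wires in layer $t$.

The first product is at least $e^{-4s^3/k}\ge e^{-4}$. Since $1-\frac34u\ge4^{-u}$ on $[0,1]$, the second is at least $4^{-Y}$, where $Y=\sum_t s_tu_{t-1}$.

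By concavity, $\hat Eu_t\le\phi(\hat Eu_{t-1})+s_t/k$. Apply (2) with $\epsilon=2s/k$ up to layer $C$, and restart it there with $\epsilon=1/k$. Then

$$\hat EY\le A\big(s\ln 2s+s^{5/2}/\sqrt k+\ln 2N+N/\sqrt k\big).$$

Here $s^{5/2}/\sqrt k\le s$. If $\hat P(\mathcal G)\ge\frac12$, Jensen's inequality conditional on $\mathcal G$ gives $\hat E[4^{-Y};\mathcal G]\ge\frac12\,4^{-2\hat EY}$. Hence

$$E[Z;\mathcal G]\ge k^{-C}(2N)^{-As}e^{-AN/\sqrt k}.\tag{4}$$

With $N=n$ we have $EZ\le2kP_n(F)$. Therefore, for $s\le k^{1/3}$ and every $n\ge s$,

$$P_n(F)\ge k^{-s}(2n)^{-As}e^{-An/\sqrt k}.\tag{5}$$

This contains the lower bound.

*Upper bound.* Suppose $F$ depends on $r$ inputs, so $r\le s$. Freeze the others at 0, so that $U_0=r$. If $F_n=F$, the output is live and its reduced circuit has at least $C$ junctions.

Condition on the live counts and let $u_*=\max_{t\le n}u_t$. The output is live with probability $u_n\le u_*$. Explore its reduced circuit from the top. Until $C$ junctions have appeared, each layer contributes at most $C$ nodes. So they must appear among the first $nC$ nodes examined, which has probability at most $\binom{nC}{C}u_*^C\le(enu_*)^C$. Thus

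$$P_n(F)\le(en)^C\,E u_*^s .$$

Put $\theta_t=1/(n+t)$. Since $e^{\theta_{t+1}}-1\le\theta_t$ and $k\phi(u_t)\le U_t$, the process $e^{\theta_tU_t}$ is a supermartingale. Hence $Ee^{U_t/2n}\le e^{r/n}\le e$ for $t\le n$, and $EU_t^s\le e\,s!\,(2n)^s$. Summing over $t$ gives $P_n(F)\le2(6n^2s/k)^s$, and $s\le n$ finishes the proof. ∎

## Slowest mode

At large depth both $P_n(F)$ and $b_n$ are exponentially small. To compare them, we must show that they decay at exactly the same rate. This rate comes from following two inputs.

Let $D_t=kd_t$ count the nodes of layer $t$ at which two given inputs produce different values. A node differs with probability $\frac12$ if some parent differs, and otherwise agrees. So, as in the annealed model of Ref. [13],

$$D_{t+1}\sim\mathrm{Bin}(k,\psi(d_t)),\qquad\psi(d)=d-d^2/2 .$$

For $n\ge1$, the output separates two inputs at distance $j$ with probability $\pi_n(j)=E_j d_n$.

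On $\{1,\dots,k\}$ the transition matrix is positive. Let $\lambda$ be its Perron eigenvalue and $h$ its positive eigenfunction, so that $E_jh(D_t)=\lambda^th(j)$, with $h(0)=0$ and $h(k)=1$.

Binomial averaging preserves monotonicity and concavity, and $\psi$ is increasing and concave. So every $\pi_n$ is nondecreasing and concave, and so is their rescaled limit $h$. We extend $h$ by linear interpolation. Since $j/k\le h(j)\le j$ for integer $j$,

$$\lambda^nh(j)/k\le\pi_n(j)\le\lambda^nh(j)\le\lambda^n.\tag{6}$$

We need a standard bound on extinction. A branching process with Poisson offspring of mean $\rho\ge1$, started from $j$ individuals, satisfies

$$P(\text{extinct by generation }T)\ge\exp(-2j\rho^T/T).\tag{7}$$

Indeed, the probability is $e^{-j\alpha_T}$, where $\alpha_1=\rho$ and $\alpha_{t+1}=\rho(1-e^{-\alpha_t})\le\rho/(1/\alpha_t+1/2)$. Induction gives $1/\alpha_t\ge t/(2\rho^t)$. We apply (7) using the fact that $\mathrm{Bin}(k,p)$ is stochastically dominated by a Poisson variable of mean $-k\ln(1-p)$.

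The eigenvalue and eigenfunction satisfy

$$e^{-A/\sqrt k}\le\lambda\le e^{-a/\sqrt k},\qquad a\min(1,j/\sqrt k)\le h(j)\le A\min(1,j/\sqrt k).\tag{8}$$

For the lower bound on $\lambda$, apply (5) to $x_1$, use $P_n(x_1)\le\pi_n(k)\le\lambda^n$, and let $n\to\infty$. In particular, $\lambda^{2T}\ge a$.

Since $1-\psi(d)\ge e^{-d}$, the chain $D_t$ is dominated by the Poisson branching process with $\rho=1$. So $\lambda^Th(j)\le P_j(D_T>0)\le2j/T$, which bounds $h$ from above.

Finally, (2) and Jensen's inequality give $\lambda^t=E_kh(D_t)\le h(8k/t)$ for $t\ge8$. Taking $t=T$ and using concavity bounds $h$ from below. Taking $t$ to be a large constant times $\sqrt k$ gives $\lambda^t\le\frac12$, which completes (8).

## Bottlenecks

Within about $\sqrt k$ layers, everything that is still live can come to depend on a single node. We now quantify this.

Mark $S_0$ live nodes in some layer, and count layers from there. A *descendant* is a node whose reduced circuit reaches a marked node. Let $S_t=k\sigma_t$ count the descendants in layer $t$. By (1), a node is a descendant with probability

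$$\chi=\sigma(1-\tfrac34u)+\tfrac58(2u\sigma-\sigma^2)\le(1+u)\sigma ,$$

where $u$ and $\sigma$ refer to the layer below. We can generate the counts $(U_t,S_t)$ from independent uniform variables $\xi\in[0,1]$, one per node. A node is live if $\xi\le\phi(u)$, and a descendant if $\xi\le\chi$.

Fix a constant $B$ and put $\bar u=B/\sqrt k$. Let $\bar S_0=S_0$, and let $\bar S_{t+1}$ count the variables $\xi$ of layer $t+1$ that lie below $(1+\bar u)\min(\bar S_t/k,\bar u)$. Then $S_t\le\bar S_t$ for as long as the live fraction stays at most $\bar u$. Also, $\bar S$ is dominated by the Poisson branching process with $\rho=1+4\bar u$. So by (7),

$$P(\bar S_T=0)\ge\exp(-A_BS_0/\sqrt k).\tag{9}$$

The same holds if one node per layer is planted as a live nondescendant.

**Bottleneck lemma.** *Suppose a layer has at most $B\sqrt k$ live nodes, and $v$ is one of them. Look $T$ layers higher. Let $W_v$ count the nodes there that are joined to $v$ by a chain of wires. Let $\mathcal E_v$ be the event that no node there descends from a live node of the starting layer other than $v$. Then*

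$$E[h(W_v);\mathcal E_v]\ge a_B/\sqrt k.\tag{10}$$

*Proof.* Mark the live nodes other than $v$, and plant a chain of wires from $v$. As in (3),

$$E[W_v;\mathcal E_v]=\hat E\Big[\prod_{t<T}(1-\tfrac34u_t);\,S_T=0\Big].$$

Under $\hat P$, the process $U_t+T-t$ is a nonnegative supermartingale up to time $T$. So with $\bar u=2(B+2)/\sqrt k$, the event $\{\max_{t\le T}u_t\le\bar u\}$ has probability at least $\frac12$. By (9), the event $\{\bar S_T=0\}$ has probability at least $a_B$.

Both events are increasing in the independent variables $\xi$, so they are positively correlated by Harris's inequality [17]. On their intersection $S_T=0$, and the product is at least $4^{-T\bar u}$. Hence $E[W_v;\mathcal E_v]\ge a_B$.

From one layer to the next, the number $W$ of nodes wired to $v$ becomes a binomial variable of mean at most $W$. Therefore $EW_v^2\le T+1$. Take $M$ to be a large constant, depending on $B$, times $\sqrt k$. Since $\min(W,M)\ge W-W^2/M$, we get $E[\min(W_v,M);\mathcal E_v]\ge a_B$. By (8), $h(W_v)\ge a\min(W_v,M)/M$, which proves (10). ∎

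The same comparison gives the size of the bulk:

$$\lambda^n/k\le b_n\le A\lambda^n.\tag{11}$$

The lower bound is $b_n\ge\pi_n(k)$. For the upper bound, let $L$ count the live nodes of layer $T$ that have a descendant in layer $2T$.

By (2), $Eu_T\le8/\sqrt k$. Since $u_t$ is a supermartingale, it exceeds $B/\sqrt k$ somewhere in layers $T,\dots,2T$ with probability at most $8/B$. Off that event, apply (9) with $S_0=1$ to each live node of layer $T$. This shows that the contribution to $EL$ is at most $BA_B$. Choosing first $B$ and then $M$ as large absolute constants gives $P(L>M)\le\frac12\lambda^{2T}$.

If $L\le M$, then layer $2T$ takes at most $2^M$ values as the input varies. A nonconstant output must separate one of these values from a fixed one. So by (6), for $n>2T$,

$$b_n\le2^M\lambda^{n-2T}+\tfrac12\lambda^{2T}b_{n-2T}.$$

For $n\le2T$ we have $b_n\le1\le A\lambda^n$. Dividing by $\lambda^n$ and iterating proves (11).

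## Beyond collapse

By (8) and (11), the output is almost always constant once $n\gg\sqrt k$. The bias within the bulk nevertheless remains.

**Theorem 2.** *For every nonconstant $F$ and every $n\ge1$,*

$$P_n(F)/b_n\le e^{-as}.$$

*If in addition $s\le\min(n,k^{1/3})$, then*

$$P_n(F)/b_n\ge k^{-As}.$$

*Lower bound.* For $n\le C+2T$ this follows from (5), since $b_n\le1$.

Otherwise, plant $F$ up to layer $N=C+T$. By (2), $\hat Eu_N\le11/\sqrt k$, so (4) applies to $\mathcal G=\{U_N\le22\sqrt k\}$. Since $Z\le k$, with probability at least $k^{-As}$ layer $N$ has at most $22\sqrt k$ live nodes, one of which computes $\pm F$. Call that node $v$.

On $\mathcal E_v$, layer $N+T$ depends on the input only through $F$, and its two values differ at $W_v$ or more nodes. By (6), the remaining layers separate these values with probability at least $\lambda^nh(W_v)/k$. If they do, the output is $\pm F$. So (10) gives $P_n(F)\ge k^{-As}\lambda^n$, and (11) finishes the lower bound.

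The upper bound has two ingredients. The output function is settled early, and the early layers contribute few junctions.

*The function is settled early.* Call a layer *pinched* if it takes at most two values as the input varies. All layers above a pinched layer are pinched. We claim that, for any pair of inputs,

$$E[h(D_t);\text{ layer }t\text{ not pinched}]\le A\lambda^te^{-at/\sqrt k}.\tag{12}$$

Condition on the machine up to some layer. Count layers from there, and declare all its nodes live. We may assume $D_0>0$. We first show that

$$E[h(D_T)U_T]\le A\sqrt k\,h(D_0).\tag{13}$$

If $D_0\ge\sqrt k$, this follows from $EU_T\le8\sqrt k$ and (8).

Otherwise put $z_t=E[D_tu_t]/D_0$. Nodes are independent given the layers below, so

$$E[D_{t+1}u_{t+1}\mid\text{layers}\le t]\le D_t\big(\phi(u_t)+1/k\big).$$

The weights $D_t/D_0$ have mean at most one, and $\phi$ is concave with $\phi(0)=0$. So Jensen's inequality gives $z_{t+1}\le\phi(z_t)+1/k$. By (2), $E[D_TU_T]\le11\sqrt k\,D_0$, and (8) again gives (13).

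Since $Eh(D_T)=\lambda^Th(D_0)$, it follows that for a large absolute constant $B$,

$$E[h(D_T);\,U_T\le B\sqrt k]\ge a\,h(D_0).$$

Now apply the bottleneck lemma to each of the $D_T$ differing nodes $v$ in layer $T$, all of which are live. The events $\mathcal E_v\cap\{W_v>0\}$ are disjoint. On each of them, layer $2T$ is pinched and $D_{2T}\ge W_v$. Summing (10) over $v$ and using $D_T/\sqrt k\ge a\,h(D_T)$, we get

$$E[h(D_{2T});\text{ layer }2T\text{ pinched}]\ge a\,h(D_0).$$

The unrestricted expectation is $\lambda^{2T}h(D_0)$. So each block of $2T$ layers multiplies the left side of (12) by at most $(1-a)\lambda^{2T}$. Each leftover layer multiplies it by at most $\lambda$. This proves (12).

*Junctions are few.* We claim that there is an absolute $\eta>0$ such that, if $F$ depends on $r\ge1$ inputs, then for all $t\ge1$,

$$P_t(F)\le2\exp\big(-\eta s+r+At/\sqrt k\big).\tag{14}$$

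Freeze the other inputs at 0. Let $G$ count the junctions in the reduced circuit of the output, with $G=0$ if the output is frozen. If $F_t=F$, then $G\ge C$. We bound $Ee^{\eta G}$, with $\eta\le\frac14$, first conditioning on the live sets.

Suppose the reduced circuit has $L\ge1$ nodes in one layer, of which $J$ are junctions, and has $L'$ nodes in the layer below. Let $U=ku$ be the live count of that lower layer. Draw the first source of each of the $L$ nodes in turn, and let $X$ count the draws that repeat an earlier one. Then $L'\le L-X+J$, the variables $X$ and $J$ are independent, and $Ee^{2\eta J}\le e^{3\eta Lu}$.

Put $\ell=\lfloor L/2\rfloor$. If the first $\ell$ draws contain $X_1$ repeats, each of the next $\ell$ hits one of those nodes with probability $(\ell-X_1)/U$. Using $1-e^{-\eta}\ge\eta/2$,

$$E[e^{-\eta X}\mid X_1]\le\exp\Big(-\eta X_1-\frac{\eta\ell(\ell-X_1)}{2U}\Big)\le\exp\Big(-\frac{\eta\ell}{2}\min(1,\ell/U)\Big).$$

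Thus $Ee^{\eta(J+L')}\le e^{\eta(L+R)}$, where $R=3Lu-\frac12\ell\min(1,\ell/U)$. There are three cases.

- If $\ell\le U$, then $L\le2\ell+1$, and maximizing over $\ell$ gives $R\le3u+18ku^3$.
- If $\ell>U$ and $u\le1/18$, then $L\le3\ell$ gives $R\le0$.
- If $u>1/18$, then $R\le3ku\le972ku^3$.

Since $u\le ku^3+k^{-1/2}$, we always have $R\le972(ku^3+k^{-1/2})$. Iterating down from the output,

$$E[e^{\eta G}\mid\text{live sets}]\le e^{\eta}\exp\Big(972\,\eta\sum_{i<t}\big(ku_i^3+k^{-1/2}\big)\Big).\tag{15}$$

To average over the live sets, put $\beta=1/160$ and write one step of the chain as $U'=k\phi(u)+\Delta$. Then

$$U'^2/k=k\phi^2+2\phi\Delta+\Delta^2/k.$$

The binomial moment generating function gives $Ee^{4\beta\phi\Delta}\le e^{16\beta^2ku^3}$. We also have $E\Delta^4\le4(ku+1)^2$, and $Ee^{\Delta^2/k}\le\sqrt2$ by Hoeffding's lemma. So $e^z\le1+ze^z$ and Cauchy–Schwarz give $Ee^{2\beta\Delta^2/k}\le1+5\beta(u+1/k)$. A second use of Cauchy–Schwarz yields

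$$
\begin{aligned}
\ln Ee^{\beta U'^2/k}&\le\beta k\phi^2+8\beta^2ku^3+3\beta(u+1/k)\\
&\le\beta U^2/k-\beta ku^3/10+A/\sqrt k .
\end{aligned}
$$

The last step uses $\phi^2\le u^2-u^3/5$ and $3u\le ku^3/20+24/\sqrt k$. Iterating from $U_0=r$,

$$E\exp\Big(\frac{\beta}{10}\sum_{i<t}ku_i^3\Big)\le\exp\big(\beta r^2/k+At/\sqrt k\big).$$

Take $\eta=\beta/9720$ in (15). Markov's inequality then gives (14).

*Upper bound.* We show first that

$$P_n(F)\le Ak\lambda^ne^{-as}.\tag{16}$$

Suppose $r\ge\eta s/4$. Each of the $r$ inputs must be a parent of some node in layer 1. For one input this has probability $1-(1-1/k)^{2k}\le15/16$. Occupancy indicators are negatively associated [18], so the probability for all $r$ is at most $(15/16)^r$. The remaining layers must give a nonconstant output. Hence $P_n(F)\le(15/16)^rb_{n-1}$, with $b_0=1$, and (16) follows from (8) and (11).

Suppose instead $r<\eta s/4$, and put $t=\lceil\gamma s\sqrt k\rceil$. If $\gamma>0$ is a small absolute constant, (8) and (14) give $P_i(F)\le A\lambda^ie^{-as}$ for all $1\le i\le t$. This settles $n\le t$.

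For $n>t$, fix two inputs that $F$ separates. If layer $t$ is pinched and $F_n=F$, then some node of layer $t$ computes $\pm F$, and the remaining layers separate the pair. This has probability at most $2kP_t(F)\lambda^{n-t}$. If layer $t$ is not pinched, (6) and (12) bound the probability of separating the pair by $A\lambda^ne^{-a\gamma s}$. This proves (16).

By (11), the share $p=P_n(F)/b_n$ is at most $Ak^2e^{-as}$. If $r=k$, then $s\ge k$ and the prefactor is absorbed by reducing $a$. If $r<k$, permuting the inputs turns $F$ into at least $k$ distinct, equally likely functions, so $p\le1/k$. Then $p^4\le Ak^{-1}e^{-as}\le e^{-as}$, which completes the proof. ∎

## Optimal learning

We now let the machine learn. Draw $m$ inputs independently from some distribution, and label them with a target $F$. A *random fit* is a machine chosen uniformly from all those of the given width, depth and fan-in that reproduce the labels. Its *error* is the probability that it disagrees with $F$ on a fresh input. Nothing in this rule penalizes complexity.

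**Theorem 3.** *Let $F$ be nonconstant with $s\le\min(n,k^{1/3})$, and let $0<\epsilon,\delta<1$. For every input distribution, a random fit has error at most $\epsilon$ with probability at least $1-\delta$, provided*

$$m\ge\frac{As\ln k+\ln(1/\delta)}{\epsilon}.$$

*This is optimal up to a constant factor. For $\epsilon\le1/8$ and $\delta\le1/100$, any rule with this guarantee for all input distributions and all nonconstant targets of complexity less than $s$ needs $a(s\ln k+\ln(1/\delta))/\epsilon$ examples.*

*Proof.* We apply the usual Occam argument [19, 8] within the bulk. Call a function bad if its error exceeds $\epsilon$. A bad function fits the examples with probability at most $e^{-\epsilon m}$. So the two constant functions contribute at most $2e^{-\epsilon m}$ to the probability of failure.

The target always fits. Hence a function $H$ that fits is selected with probability at most $P_n(H)/P_n(F)$. By Theorem 2, the bad nonconstant functions contribute at most

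$$e^{-\epsilon m}\,b_n/P_n(F)\le k^{As}e^{-\epsilon m}.$$

This proves the first part.

For the second, choose $s$ disjoint blocks of $2^q$ inputs, where $q=\lfloor\log_2(k/s)\rfloor$. Consider the parities of one input from each block, all of which have complexity less than $s$.

For each block and each $i\le q$, form a test point. It assigns to the $j$th input of that block the $i$th binary digit of $j$, for $0\le j<2^q$, and assigns 0 to all other inputs. The values of a parity on these $sq$ points spell out its $s$ indices, so every labeling occurs. The class therefore has Vapnik–Chervonenkis dimension at least $sq\ge as\ln k$.

For the stated $\epsilon$ and $\delta$, learning a class of dimension $V\ge2$ under all distributions needs $\Omega((V+\ln(1/\delta))/\epsilon)$ examples [20]. ∎

## Comparison with larger fan-in

Adding parents makes the machine more expressive. But it also makes the machine forget which inputs are close to each other.

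**Theorem 4.** *Let $K\ge3$, $1\le n\le e^{k/800}$ and $\nu=\min(n,k)$. Let $F$ be any balanced function, and draw $m\le a\nu$ examples uniformly. With probability at least $1-Ae^{-a\nu}$, a random fit exists and its error is at least $\frac12-Ae^{-a\nu}$. The constants do not depend on $K$.*

*Proof.* The distance chain now has $\psi(d)=\frac12(1-(1-d)^K)$. For $d\ge\frac14$ we have $\psi(d)\ge37/128$ and $\psi'(d)\le27/32$. By Hoeffding's inequality, the chain falls from $d\ge\frac14$ to $d<\frac14$ with probability at most $e^{-k/400}$ per layer.

Couple the chains started from $k$ and from $j\ge k/4$ using common uniform variables. They stay ordered, and their mean gap contracts by $27/32$ per layer until the lower one falls below $\frac14$. So

$$0\le\pi_n(k)-\pi_n(j)\le(27/32)^n+ne^{-k/400},\qquad\pi_n(k)\ge1/5 .$$

Two uniform inputs are closer than $k/4$ with probability at most $e^{-k/8}$. Hence

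$$E_{x,y}\big|\pi_n(|x-y|)-\pi_n(k)\big|\le\zeta:=3e^{-\nu/800}.$$

We may assume that $\zeta$ is small, since otherwise the theorem holds by enlarging $A$.

Write function values as $\pm1$, so that $E[F_n(x)F_n(y)]=1-2\pi_n(|x-y|)$. Let $\mu$ be a distribution with density at most 2 relative to uniform. Let $|g|\le1$, and let $\tilde g$ be $g$ centered under $\mu$. Constants integrate to zero against $\tilde g$, so

$$E\,\mathrm{Cov}_\mu(F_n,g)^2=2\sum_{x,y}\mu(x)\mu(y)\tilde g(x)\tilde g(y)\big(\pi_n(k)-\pi_n(|x-y|)\big)\le32\zeta.\tag{17}$$

Let $\langle\cdot\rangle$ denote the uniform average over inputs. Then $E\langle F_nF\rangle^2\le32\zeta$, so machines correlated with the target are rare. We show that machines which fit the examples are far more common.

Let $Q$ be the fraction of machines that fit. Condition on the labels. The examples are then independent, each drawn from $\mu_+$ or $\mu_-$, the uniform distributions on $\{F=1\}$ and $\{F=-1\}$.

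We have $E\langle F_n\rangle^2\le\frac35+2\zeta$. By Markov's inequality, with probability at least $\frac15$ both $|\langle F_n\rangle|\le0.9$ and $|\langle F_nF\rangle|\le0.05$. Such a machine fits each example with probability

$$\tfrac12\big(1\pm\langle F_n\rangle+\langle F_nF\rangle\big)\ge1/40.$$

Therefore $EQ\ge40^{-m}/5$.

For the variance, take an independent machine $F_n'$. Given the two machines, the probability that both fit is a product of $m$ factors. Each factor differs from the product of the two separate fitting probabilities by $\frac14\mathrm{Cov}_{\mu_\pm}(F_n,F_n')$. Telescoping, and applying (17) with $g=F_n'$, gives $\mathrm{Var}\,Q\le2m\sqrt\zeta$.

By Chebyshev's inequality, $Q\ge40^{-m}/10$ except with probability $200m\,1600^m\sqrt\zeta$. In that case a random fit exists, and it has $|\langle F_nF\rangle|>\zeta^{1/4}$ with probability at most $320\cdot40^m\sqrt\zeta$. Both bounds are at most $Ae^{-a\nu}$ when $m\le a\nu$ and $a$ is small enough. The error equals $\frac12(1-\langle F_nF\rangle)$, so the theorem follows. ∎

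## Discussion

The bulk of a deep-layered machine does explain generalization, provided the gates have two inputs. For small circuits it matches, up to a constant factor, the worst-case number of examples needed by a learner who is told the size of the target. Additional layers cost nothing, even long after almost all machines have become constant.

The mechanism is that wires are nearly free. By (1), a signal is copied into $1-\frac34u$ nodes of the next layer on average. At fan-in two the live fraction $u$ decays, so this number approaches one. Storing and reusing an intermediate result is then cheap, which is why the relevant measure is circuit size instead of formula size. Once a bottleneck forms, the later layers can only transmit the function, negate it or erase it.

Several questions remain. The two exponents in Theorem 2 differ by a factor of $\ln k$. The lower bound has the right form for parities, whose $\binom ks$ equally likely copies each have share at most $k^{-2s/3}$. We have not determined the order of the exponent for every function at large depth. We also do not know whether the restriction $s\le k^{1/3}$ is necessary; it enters our proof when the planted wires begin to crowd one another. Finally, our results count examples, and give no efficient way to find a machine that fits them.
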